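\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\tO}{\tilde O}

\begin{document}

\title{Exponentially Tilted Empirical Likelihood and\\ Empirical Likelihood beyond Order $n^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper compares the variances of the exponentially tilted empirical likelihood (ETEL) and empirical likelihood (EL) estimators beyond the order $n^{-2}$ through which Schennach (2005, 2007) proved them equal. Their difference is $n^{-3}\Delta_0+O(n^{-4})$, and $\Delta_0$ can have either sign. After a jackknife bias correction of order at least two, the coefficient becomes an explicit positive semidefinite matrix, so the tie is broken in favor of EL. This is one case of a result that holds at every order: jackknifed EL is efficient through order $n^{-k}$ for every $k$, and an estimator that does as well throughout an open set of distributions must equal EL up to $O_p(n^{-(k+1)/2})$. The leading excess risk is also calculated for general smooth losses. The theorem is stated in full in Section~\ref{concl}.

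Newey and Smith (2004) proved that bias-corrected EL is efficient at order $n^{-2}$, and Ragusa (2011) found a class of minimum divergence estimators that tie with it there. At that order the usual bias corrections are interchangeable (Hahn, Hughes, Kuersteiner and Newey, 2024). The closest results at order $n^{-3}$ concern parametric maximum likelihood with particular bias corrections: Rao, Sinha and Subramanyam (1982) treat multinomial models, and Kano (1997, 1998) treats curved exponential families. The idea that maximum likelihood is efficient because it is constant on flat sets transverse to the model is also classical (Amari, 1982; Eguchi, 1983). We know of no earlier efficiency result beyond order $n^{-2}$ for moment condition models, or of one for all orders.

\section{Definitions}

Let $x_1,\dots,x_n$ be i.i.d.\ with law $F$, let $\Theta\subset\mathbb R^p$ be compact, and let
\[
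\dot g=g(x,\theta)\in\mathbb R^m,\qquad \dot G=\partial g(x,\theta)/\partial\theta',\qquad m>p .
\]
A bar denotes a plain sample average. We write
\[
g=g(x,\theta^*),\qquad G=E[\dot G]_{\theta=\theta^*},\qquad \Omega=E[gg'] .
\]
A function of $(x,\beta)$ is \emph{smooth at} $\beta^*$ if it is $C^\infty$ in $\beta$ on a fixed ball around $\beta^*$, and the supremum over that ball of the norm of each derivative, including that of order zero, has moments of all orders. The model $\mathcal M$ consists of the laws $F$ such that:
\begin{itemize}
\item[(A1)] $E[\dot g]=0$ has a unique solution $\theta^*=\theta^*(F)$, which is interior to $\Theta$; $\Omega$ is nonsingular and $G$ has rank $p$.
\item[(A2)] $\dot g$ is continuous on $\Theta$ and smooth at $\theta^*$, and $\sup_\Theta|\dot g|$ has moments of all orders.
\end{itemize}
Condition (A2) asks more than an $n^{-2}$ calculation needs. It lets us treat all orders at once, and use the moments of the estimators themselves instead of those of truncated expansions. Neither exponential moments nor Cram\'er's condition are assumed. The topology on $\mathcal M$ is that of the distance $\|\log(d\tilde F/dF)\|_\infty$.

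\subsection{Moment conditions for ETEL}

We allow any strictly increasing $C^\infty$ tilting function $\tau:\mathbb R\to(0,\infty)$ with
\[
(1-v)\tau(v)=1+av^d+O(v^{d+1})\quad\text{as }v\to0,
\]
for an integer $d\ge2$. Given $\theta$, let $\lambda$ solve $\overline{\tau(\lambda'\dot g)\dot g}=0$, and let the weights $w_i\propto\tau(\lambda'\dot g_i)$ sum to one. They are unique by monotonicity. The estimator $\hat\theta^\tau$ minimizes
\[
L(\theta)=-n^{-1}\textstyle\sum_i\log(nw_i)
\]
over $\Theta$, with $L=\infty$ when there is no such $\lambda$. If the minimum is not attained, it may be any measurable point of $\Theta$. ETEL is the case
\[
\tau(v)=e^v,\qquad d=2,\qquad a=-1/2 .
\]

Let $\beta=(c,\lambda',\kappa',\theta')'$, $\beta^*=(1,0,0,\theta^{*\prime})'$ and
\[
\Lambda=c\,\tau(\lambda'\dot g)(1-\kappa'\dot g)-1-\log\{c\,\tau(\lambda'\dot g)\}.
\]
Section~\ref{regular} shows that $\hat\theta^\tau$ is part of a solution of $\partial\bar\Lambda/\partial\beta=0$. With
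\[
\rho=c\,\tau(\lambda'\dot g)(1-\kappa'\dot g)-1,\qquad
\varepsilon=(1-\kappa'\dot g)^{-1},\qquad
\sigma=\frac{d\log\tau}{dv}(\lambda'\dot g),
\]
these equations are
\begin{gather}
\bar\rho=0,\qquad \overline{\rho\sigma\dot g}=0,\label{foc1}\\
\overline{(1+\rho)\varepsilon\dot g}=0,\qquad
\overline{(1+\rho)\varepsilon\dot G'\kappa}=\overline{\rho\sigma\dot G'\lambda}.\label{foc2}
\end{gather}
For ETEL they are a rearrangement of the system in Schennach (2005), who noticed that $\kappa$ acts as the multiplier of EL.

\subsection{Moment conditions for EL}

The estimator $\hat\theta^{EL}$ is defined in the same way, except that the weights minimize $L$ among all positive weights with $\sum_iw_i=1$ and $\sum_iw_i\dot g_i=0$. Its moment function, in the parameters $(\kappa,\theta)$, is
\[
\phi^{EL}=\begin{bmatrix}\varepsilon\dot g\\ \varepsilon\dot G'\kappa\end{bmatrix}.
\]
The expected Jacobian at $(0,\theta^*)$ and its inverse are
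\begin{equation}
\Phi^{EL}=\begin{bmatrix}\Omega&G\\G'&0\end{bmatrix},\qquad
(\Phi^{EL})^{-1}=\begin{bmatrix}P&H'\\H&-\Sigma\end{bmatrix},\label{inv}
\end{equation}
where, as in Newey and Smith (2004), $\Sigma=(G'\Omega^{-1}G)^{-1}$, $H=\Sigma G'\Omega^{-1}$ and $P=\Omega^{-1}-\Omega^{-1}GH$.

\subsection{Other definitions and conventions}

Let $\mathcal H$ be the space of functions of $x$ with mean zero and moments of all orders, with the inner product of $L^2(F)$. Put
\[
\psi=-Hg,\qquad N=\{b'g:G'b=0\},\qquad \Pi f=f-E[f]-E[fg']\Omega^{-1}g .
\]
Let $e=(e_1,\dots,e_{m-p})'$ be an orthonormal basis of $N$. Then $E[\psi e']=0$ and $g(x)'Pg(y)=e(x)'e(y)$.

A sequence of events holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We write $X_n=\tO(n^{-s})$ if, for every $\epsilon>0$, $|X_n|\le n^{-s+\epsilon}$ w.o.p. Bounds on quantities indexed by $i$ are uniform in $i$. Moment inequalities give $\bar f=\tO(n^{-1/2})$ and $f(x_i)=\tO(1)$ for $f\in\mathcal H$.

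A $\Theta$-valued estimator $\hat\theta$, symmetric in the observations, is \emph{regular} on an open set $\mathcal U\subset\mathcal M$ if it solves smooth just-identified equations to any prescribed accuracy. Precisely, for each $F\in\mathcal U$ and each $K$ there must be a function $\phi(x,\beta)$, free of $n$, with $\dim\phi=\dim\beta$ and $\theta$ a subvector of $\beta$, such that:
\begin{itemize}
\item[(R1)] $\phi$ is smooth at a point $\beta^*$ where $E[\phi]=0$ and $\Phi=E[\partial\phi/\partial\beta']$ is nonsingular.
\item[(R2)] Under every $\tilde F\in\mathcal U$ near $F$, the population root near $\beta^*$ has $\theta$-part $\theta^*(\tilde F)$, and $\hat\theta$ is within $\tO(n^{-(K+1)/2})$ of the $\theta$-part of the root of $\bar\phi$ near $\beta^*$.
\end{itemize}
The stacked first-order conditions of GMM and generalized EL estimators are the standard source of such systems.

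Let $\hat\theta_{(s)}$ be the average of $\hat\theta$ over all subsamples of size $n-s$. The jackknife of order $r$ (Schucany, Gray and Owen, 1971) is
\[
J_r\hat\theta=\frac1{r!}\sum_{s=0}^r(-1)^s\binom rs(n-s)^r\,\hat\theta_{(s)} .
\]
Thus $J_0\hat\theta=\hat\theta$, and $J_1$ is the ordinary jackknife.

\section{Stochastic expansion}

A \emph{kernel} of order $j$ is a symmetric function $A(x_1,\dots,x_j)$ that is a finite linear combination, with coefficients in $\mathbb R^p$, of products $f_1(x_1)\cdots f_j(x_j)$ with $f_1,\dots,f_j\in\mathcal H$. Kernels of order zero are constants. Write
\[
A[h_1,\dots,h_j]=E[A(x_1,\dots,x_j)h_1(x_1)\cdots h_j(x_j)] .
\]
Let $V_n(A)$ be the average of $A(x_{i_1},\dots,x_{i_j})$ over all $n^j$ index tuples. Let $U_n(A)$ be the average over the $(n)_j=n!/(n-j)!$ tuples with distinct entries.

\subsection{Expansion of a regular estimator}

We first derive the usual von Mises expansion in the form needed below. Take $\phi$ as in (R1)--(R2). Let $Q$ be either the empirical distribution or the signed measure $(1+t'h)F$, where $h$ is a vector of elements of $\mathcal H$. Put $\phi_Q(\beta)=\int\phi\,dQ$. The following statements hold w.o.p.\ in the first case and for small $t$ in the second.

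On a small closed ball $\mathcal B$ around $\beta^*$ we have $\|\Phi^{-1}\partial\phi_Q/\partial\beta'-I\|\le1/2$, and the derivatives of $\phi_Q$ of order $K+1$ are bounded by a constant. Since $\phi_Q(\beta^*)$ is small, the contraction principle gives a unique root $\beta(Q)\in\mathcal B$, with
\begin{equation}
|\beta-\beta(Q)|\le C|\phi_Q(\beta)|\qquad(\beta\in\mathcal B).\label{lip}
\end{equation}
In the second case the root is $C^\infty$ in $t$, by the implicit function theorem.

Let $\zeta(x)$ list the centered derivatives of $\phi$ at $\beta^*$ of orders $0$ to $K$, and let $\zeta_Q=\int\zeta\,dQ$. The Taylor polynomial of $\phi_Q$ of degree $K$ has a root $b(\zeta_Q)$, where $b$ is analytic near zero and $b(0)=\beta^*$. Taylor's theorem and (\ref{lip}) give $|\beta(Q)-b(\zeta_Q)|\le C|\zeta_Q|^{K+1}$. Let $T_j$ be the $\theta$-part of the $j$th derivative of $b$ at zero, applied to $\zeta(x_1),\dots,\zeta(x_j)$. This is a kernel, and expanding $b$ gives
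\begin{align}
\hat\theta&=\theta^*+\sum_{j=1}^K\frac{V_n(T_j)}{j!}+\tO(n^{-(K+1)/2}),\label{vm}\\
\theta\{(1+t'h)F\}&=\theta^*+\sum_{j=1}^K\frac{T_j[t'h,\dots,t'h]}{j!}+O(|t|^{K+1}).\label{pop}
\end{align}
By the central limit theorem, $V_n(A)=o_p(n^{-j/2})$ forces a kernel $A$ of order $j$ to vanish. Hence $T_j$ depends only on the estimator and on $F$.

The remainder in (\ref{vm}) has bounded moments of all orders, because $\Theta$ is bounded. By H\"older's inequality it is therefore $O(n^{-K/2})$ in every $L^s$, $s<\infty$.

\subsection{Effect of the jackknife}\label{jack}

Sort the tuples in $V_n(T_j)$ by their pattern of equal indices. A pattern with $b$ blocks contributes $n^{-j}(n)_b$ times a $U$-statistic of order $b$. This factor is a combination of powers $n^{-q}$ with $q\ge j-b$. Apply Hoeffding's decomposition to the $U$-statistic, by splitting the function attached to each block into its mean and its centered part. If $s$ blocks are singletons, only kernels of order $l\ge s$ appear. Since $j\ge s+2(b-s)$,
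\begin{equation}
l+2q\ge s+2(j-b)\ge j .\label{count}
\end{equation}

Averaging over subsamples leaves a $U$-statistic unchanged. Therefore, in every $L^s$,
\begin{equation}
J_r\hat\theta=\theta^*+\sum_{l=0}^K\sum_{q=0}^K\omega_q(n)\frac{U_n(A_{lq})}{l!}+O(n^{r-K/2}).\label{hoef}
\end{equation}
Here $A_{lq}$ is a kernel of order $l$ that depends linearly on the $T_j$ with $j\le l+2q$, and $A_{00}=0$, $A_{l0}=T_l$. The factor $\omega_q(n)$ is the $r$th backward difference of $n^{r-q}/r!$. Thus $\omega_0=1$, $\omega_q=0$ for $1\le q\le r$, and $\omega_q$ is a rational function of order $n^{-q}$ for $q>r$. From now on $K$ is taken so large that the remainder can be ignored.

For kernels of order $l\ge1$, $U_n(A)$ has mean zero and is $O(n^{-l/2})$ in every $L^s$. Moreover $E[U_n(A)U_n(B)']=l!\,E[AB']/(n)_l$, and terms of different orders are uncorrelated. It follows that $\Var[J_r\hat\theta]$ has an expansion in integer powers of $1/n$, that the bias is $O(n^{-r-1})$, and that
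\begin{equation}
\Var[J_r\hat\theta]=\sum_{l=1}^{r+1}\frac{E[T_lT_l']}{l!\,(n)_l}+O(n^{-r-2}).\label{var}
\end{equation}

\section{Proof that $\hat\theta^\tau$ and $\hat\theta^{EL}$ are regular on $\mathcal M$}\label{regular}

Let $\hat g(\theta)$ be the sample average of $\dot g$. For some $c_0>0$, w.o.p.,
\[
|\hat g(\theta)|\ge c_0|\theta-\theta^*|-|\bar g|\qquad(\theta\in\Theta).
\]
Near $\theta^*$ this holds because the Jacobian of $\hat g$ is uniformly close to $G$. Elsewhere $|E[\dot g]|$ is bounded below, and a finite cover by sets on which $\dot g$ has small expected oscillation shows that $\hat g$ is uniformly close to $E[\dot g]$.

For any positive weights satisfying the constraints, and any $b$ with all $1+b'\dot g_i>0$, Jensen's inequality applied to $nw_i(1+b'\dot g_i)$ gives
\begin{equation}
L(\theta)\ge\overline{\log(1+b'\dot g)} .\label{jensen}
\end{equation}
Take $b$ of length $n^{-1/2}$ in the direction of $\hat g(\theta)$. For both estimators, w.o.p.,
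\begin{equation}
L(\theta)\ge n^{-1/2}\bigl(c_0|\theta-\theta^*|-|\bar g|\bigr)-C/n\qquad(\theta\in\Theta).\label{lower}
\end{equation}

For $|\theta-\theta^*|\le n^{-1/3}$ and $|\lambda|\le n^{-1/4}$, the $\lambda$-Jacobian of $\overline{\tau(\lambda'\dot g)\dot g}$ is w.o.p.\ uniformly close to $\Omega$. Hence a root $\lambda(\theta)$ exists, is differentiable, and satisfies $|\lambda(\theta)|\le C|\hat g(\theta)|$. The same is true for $\tau(v)=(1-v)^{-1}$. In that case the weights are those of EL, since they give equality in (\ref{jensen}) at $b=-\lambda(\theta)$. In both cases
\[
L(\theta^*)=\overline{nw-1-\log(nw)}=\tO(n^{-1}).
\]
By (\ref{lower}), the minimum is attained w.o.p., and $\hat\theta-\theta^*$ and $\lambda(\hat\theta)$ are $\tO(n^{-1/2})$.

For EL, differentiating $L$ gives $\overline{\phi^{EL}}=0$ at $\kappa=\lambda(\hat\theta)$. For $\hat\theta^\tau$, let $c(\theta)=1/\overline{\tau(\lambda(\theta)'\dot g)}$. At $(c(\theta),\lambda(\theta),\kappa,\theta)$, whatever $\kappa$ is, $\bar\Lambda=L(\theta)$ and the derivatives of $\bar\Lambda$ in $c$ and $\kappa$ vanish. The equation $\partial\bar\Lambda/\partial\lambda=0$ is the linear system
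\[
\overline{c\tau\sigma\dot g\dot g'}\,\kappa=\overline{(c\tau-1)\sigma\dot g},
\]
whose solution at $\hat\theta^\tau$ is $\tO(n^{-1/2})$. With this $\kappa$, the chain rule gives $\partial\bar\Lambda/\partial\theta=0$. So (\ref{foc1})--(\ref{foc2}) hold at a point $\hat\beta=\beta^*+\tO(n^{-1/2})$.

Finally, replace $\tau$ and $\log\tau$ in $\Lambda$ by their Taylor polynomials of degree $K+1$, and replace $\varepsilon$ in $\phi^{EL}$ by $\sum_{j=0}^K(\kappa'\dot g)^j$. This changes the sample equations at the estimators by $\tO(n^{-(K+1)/2})$. The truncated systems are smooth, do not depend on $F$, and have population roots $\beta^*$ and $(0,\theta^*)$. Their expected Jacobians are nonsingular. For EL this is (\ref{inv}). For $\hat\theta^\tau$, the identity
\[
\Lambda=\rho-\log(1+\rho)+\log(1-\kappa'\dot g)
\]
shows that the expected Hessian in the coordinates $(c,\lambda-\kappa,\kappa,\theta)$ is block diagonal, with blocks $1$, $\Omega$ and $-\Phi^{EL}$. Regularity now follows from (\ref{lip}).

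We denote the kernels of EL by $S_j$, so that $S_1=\psi$. For any other regular estimator we put $D_j=T_j-S_j$.

\section{Calculation of $\hat\theta^\tau-\hat\theta^{EL}$}\label{diff}

We will prove that
\begin{equation}
\hat\theta^\tau-\hat\theta^{EL}=\Gamma(\bar e)+\tO(n^{-d}),\qquad
\Gamma(\xi)=a^2d\,E\bigl[\psi\,(\xi'e)^{d-1}\,\Pi\{(\xi'e)^d\}\bigr].\label{gamma}
\end{equation}
The polynomial $\Gamma$ is homogeneous of degree $2d-1$. Thus $D_j=0$ for $j<2d-1$, at every $F\in\mathcal M$.

Evaluate everything at $\hat\beta$, and hold $\hat\beta$ fixed inside expectations. Let $v=\kappa'g$ and $\eta=(c-1,(\lambda-\kappa)')'$. Taylor's theorem gives
\[
\rho_i=(1,g_i')\eta+av_i^d+|\eta|\,\tO(n^{-1/2})+\tO(n^{-(d+1)/2}).
\]
Since $\sigma_i=1+\tO(n^{-1/2})$, equations (\ref{foc1}) become
\[
\begin{bmatrix}1&0\\0&\Omega\end{bmatrix}\eta=-a\begin{bmatrix}E[v^d]\\E[gv^d]\end{bmatrix}+|\eta|\,\tO(n^{-1/2})+\tO(n^{-(d+1)/2}).
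\]
Therefore
\[
\eta=\tO(n^{-d/2}),\qquad \rho_i=a\,\Pi(v^d)(x_i)+\tO(n^{-(d+1)/2}).
\]
The derivative of $\log\{(1-v)\tau(v)\}$ is $adv^{d-1}+O(v^d)$. Together with the bound on $\lambda-\kappa$, this gives
\[
\sigma_i-\varepsilon_i=ad\,v_i^{d-1}+\tO(n^{-d/2}),\qquad \sigma_i\lambda-\varepsilon_i\kappa=\tO(n^{-d/2}).
\]
Using $\overline{\rho\sigma\dot g}=0$, we can now write (\ref{foc2}) as a perturbation of the EL equations:
\begin{align*}
\overline{\varepsilon\dot g}&=\overline{\rho(\sigma-\varepsilon)\dot g}=a^2d\,E[g\,v^{d-1}\Pi(v^d)]+\tO(n^{-d}),\\
\overline{\varepsilon\dot G'\kappa}&=\overline{\rho\dot G'(\sigma\lambda-\varepsilon\kappa)}=\tO(n^{-d}).
\end{align*}
Within $\tO(n^{-1/2})$ of $(0,\theta^*)$, the Jacobian of $\overline{\phi^{EL}}$ is $\Phi^{EL}+\tO(n^{-1/2})$. Subtracting the EL equations and using (\ref{inv}),
\[
\hat\theta^\tau-\hat\theta^{EL}=a^2d\,HE[g\,v^{d-1}\Pi(v^d)]+\tO(n^{-d}).
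\]
The same linearization about $(0,\theta^*)$ gives $\kappa=-P\bar g+\tO(n^{-1})$, so $v$ may be replaced by $-\bar e'e$. As $2d-1$ is odd and $\psi=-Hg$, this proves (\ref{gamma}).

\section{Orthogonality of $S_k$ and $D_k$}\label{orth}

\subsection{Proof that $S_j$ vanishes on $N$}

We will prove that, for every $j\ge1$,
\begin{equation}
S_j[u_1,\dots,u_j]=0\qquad(u_1,\dots,u_j\in N).\label{flat}
\end{equation}
Let $u=-b'g$ with $G'b=0$. Evaluate the truncated EL equations under $Q=(1+tu)F$ at $(\kappa,\theta)=(tb,\theta^*)$. Since
\[
(1+tu)\sum_{j=0}^K(-tu)^j=1-(-tu)^{K+1},
\]
their two blocks equal $E[g]=0$ and $tG'b=0$, up to $O(|t|^{K+1})$. By (\ref{lip}), $\theta(Q)=\theta^*+O(|t|^{K+1})$. Then (\ref{pop}) gives $S_j[u,\dots,u]=0$ for $j\le K$, and polarization gives (\ref{flat}).

\subsection{Proof that $D_k$ involves only $N$}\label{tangent}

Let $\hat\theta$ be regular near $F$, let $k\ge1$, and suppose that
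\begin{itemize}
\item[(E$_k$)] $D_j=0$ for all $j<k$, at every law in a neighborhood of $F$ in $\mathcal M$.
\end{itemize}
Condition (E$_1$) is empty. By Section~\ref{diff}, $\hat\theta^\tau$ always satisfies (E$_{2d-1}$). We will prove that
\begin{equation}
D_{i+j}[h_1,\dots,h_i,f_1,\dots,f_j]=0\qquad\text{if }i+2j<2k,\label{vanish}
\end{equation}
whenever all the arguments lie in $\mathcal H$ and $h_1,\dots,h_i$ are orthogonal to $N$.

Bounded functions are dense in $\mathcal H$. As $N$ is finite dimensional, they are also dense in its orthogonal complement. By polarization it therefore suffices to treat one bounded $h\perp N$, repeated $i$ times, and one bounded $f$, repeated $j$ times.

Since $h\perp N$, we have $E[gh]=-G\vartheta$ for some $\vartheta$. Choose an $m$-vector $b$ of bounded elements of $\mathcal H$ with $E[gb']$ nonsingular. The equation
\[
E[(1+th+\alpha'b)\,g(x,\theta^*+t\vartheta)]=0
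\]
is linear in $\alpha$, and its solution is $\alpha(t)=O(t^2)$. For small $t$ the law $F_t=(1+th+\alpha(t)'b)F$ belongs to $\mathcal M$ and is near $F$. Indeed, its density tends to one uniformly. This preserves the moment and rank conditions and excludes roots far from $\theta^*$, while the rank condition excludes a second root nearby.

Take $K\ge2k$. Let $\delta(t,\alpha,s)$ be the difference between the $\theta$-parts of the roots of the two systems, that of $\hat\theta$ and that of EL, under $(1+th+\alpha'b+sf)F$. This function is $C^\infty$ near zero. Each increment within this family has a bounded density of mean zero with respect to $F_t$. Hence (\ref{pop}), applied at $F_t$, and (E$_k$) show that $\delta$ and its derivatives of order less than $k$ vanish at $(t,\alpha(t),0)$. By Taylor's theorem,
\[
|\delta(t,0,s)|\le C(t^2+|s|)^k .
\]
Setting $s=\xi t^2$ with $\xi$ arbitrary shows that the Taylor coefficient of $t^is^j$ is zero when $i+2j<2k$. By (\ref{pop}) at $F$, that coefficient is $D_{i+j}[h,\dots,h,f,\dots,f]/(i!\,j!)$. This proves (\ref{vanish}).

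The case $i=1$, $j=k-1$ shows that $D_k$ is a combination of products of elements of $N$:
\[
D_k=k!\sum\Gamma_{j_1\dots j_k}\,e_{j_1}(x_1)\cdots e_{j_k}(x_k),
\]
with symmetric coefficients $\Gamma_{j_1\dots j_k}\in\mathbb R^p$. For $\hat\theta^\tau$ and $k=2d-1$, these are the symmetric coefficients of the polynomial in (\ref{gamma}). By (\ref{flat}),
\begin{equation}
E[S_kD_k']=0,\qquad
\Delta\equiv\frac{E[D_kD_k']}{k!}=k!\sum\Gamma_{j_1\dots j_k}\Gamma_{j_1\dots j_k}' .\label{delta}
\end{equation}

\section{Calculation of the variance}

\subsection{Jackknife of order at least $k-1$}\label{corrected}

Under (E$_k$) and for $r\ge k-1$, equations (\ref{var}) and (\ref{delta}) give
\begin{equation}
\Var[J_r\hat\theta]-\Var[J_r\hat\theta^{EL}]=n^{-k}\Delta+O(n^{-k-1}).\label{main}
\end{equation}

\subsection{Proof that EL is efficient at every order}\label{optimal}

Let $\hat\theta$ be regular on $\mathcal U$. Fix $k$, $r\ge k-1$ and $\nu\in\mathbb R^p$. We do not assume (E$_k$). Note that Sections~\ref{tangent} and~\ref{corrected} apply unchanged to the scalar $\nu'\hat\theta$, with $\nu'D_j$ in place of $D_j$.

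Let $\mathcal V\subset\mathcal U$ be open and nonempty. Suppose first that $\nu'D_1,\dots,\nu'D_k$ vanish throughout $\mathcal V$. Then $\nu'(\hat\theta-\hat\theta^{EL})=O_p(n^{-(k+1)/2})$ there, and by (\ref{var}) the two jackknifed variances differ by $O(n^{-k-1})$.

Otherwise, let $j\le k$ be the smallest order for which $\nu'D_j\ne0$ somewhere in $\mathcal V$. The scalar form of (E$_j$) holds throughout $\mathcal V$. By (\ref{main}),
\[
n^j\bigl\{\Var[\nu'J_r\hat\theta]-\Var[\nu'J_r\hat\theta^{EL}]\bigr\}\to E[(\nu'D_j)^2]/j!>0
\]
at every $F\in\mathcal V$ where $\nu'D_j\neq0$.

These $F$ form an open set. At such a point $\nu'D_j[f,\dots,f]\ne0$ for some bounded $f\in\mathcal H$. This number is the $j$th derivative at $s=0$ of the difference of the roots along $\tilde F+sfF$, at $\tilde F=F$. By implicit differentiation, that derivative is a continuous function of finitely many integrals of derivatives of the two moment functions, evaluated at their roots. It is therefore continuous in $\tilde F$.

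So every $\mathcal V$ contains a nonempty open set on which one of the two cases holds. If $\hat\theta$ is nowhere worse than EL through order $n^{-k}$, taking $\mathcal V=\mathcal U$ shows that the first case holds on all of $\mathcal U$.

\subsection{Jackknife of any order, or none}\label{raw}

We will prove that, for every $r\ge0$,
\begin{equation}
\Var[J_r\hat\theta^\tau]-\Var[J_r\hat\theta^{EL}]=O(n^{-d-1}).\label{anyr}
\end{equation}
Let $A_{lq}$ be the kernels in (\ref{hoef}) for EL, and $A_{lq}+B_{lq}$ those for $\hat\theta^\tau$. Then $B_{lq}=0$ unless $l+2q\ge2d-1$. The variance of the difference of the estimators is therefore $O(n^{1-2d})$, and $2d-1\ge d+1$.

The cross terms are $E[A_{l\tilde q}B_{lq}']\,O(n^{-l-q-\tilde q})$ with $l\ge1$, and their transposes. The exponent satisfies $l+q+\tilde q\ge d+1$, except when $(l,q,\tilde q)=(1,d-1,0)$. In that case equality holds throughout (\ref{count}), so the pattern consists of one singleton and $d-1$ pairs, and the pairs are integrated out. Hence the components of $B_{1,d-1}$ lie in $N$ and are orthogonal to $A_{10}=\psi$. This proves (\ref{anyr}).

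For ETEL the difference is thus $n^{-3}\Delta_r+O(n^{-4})$ for some matrix $\Delta_r$. By (\ref{main}), $\Delta_r=\Delta$ for $r\ge2$. For $r=0$, collecting the terms of order $n^{-3}$ gives
\begin{gather*}
\Delta_0=\Delta+E[B_{11}B_{11}']+\Xi+\Xi',\\
\Xi=E[\psi B_{12}']+E[A_{11}B_{11}']+\tfrac12E[S_2B_{21}'] .
\end{gather*}

\section{Calculation of the risk}\label{risk}

Assume (E$_k$), $k\ge2$ and $r\ge k-1$. Let $\ell:\mathbb R^p\to\mathbb R$ be $C^\infty$, with each derivative polynomially bounded, and let $Z$ be normal with mean zero and variance $\Sigma$. Put $X=\sqrt n(J_r\hat\theta^{EL}-\theta^*)$ and $X+Y=\sqrt n(J_r\hat\theta-\theta^*)$. We will prove that
\begin{equation}
E[\ell(X+Y)]-E[\ell(X)]=\tfrac12n^{1-k}\tr\{\Delta\,E[\nabla^2\ell(Z)]\}+O(n^{1/2-k}).\label{loss}
\end{equation}
By (\ref{hoef}), at the cost of errors $O(n^{1/2-k})$ in every $L^s$, we may take
\[
X=\sqrt n\sum_{l=1}^K\frac{U_n(S_l)}{l!},\qquad Y=\sqrt n\sum_{l=k}^K\frac{U_n(D_l)}{l!}.
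\]

\subsection{The term linear in $Y$}

For any $q\ge0$ and any scalar components of the kernels, we claim that
\begin{equation}
E[U_n(S_{l_1})\cdots U_n(S_{l_q})\,U_n(D_l)]=O(n^{-k-q/2}).\label{diagram}
\end{equation}
Expand $D_l$ in products of orthonormal functions, each either in $N$ or orthogonal to $N$. By (\ref{vanish}), a product with $j$ factors in $N$ and $i$ other factors occurs only if $j+i/2\ge k$. Fix such a product, and sort the terms of the expectation by their pattern of equal indices. Patterns with a singleton contribute zero. Any other pattern contributes $O(n^{-M})$, where each block of size $s$ adds $s-1$ to $M$. No block contains two arguments of the same kernel.

Share out $M$ among the arguments as follows. In a block containing a factor of $D_l$ that lies in $N$, give that factor $1$. If $s\ge3$, what remains is enough to give each other member $1/2$. In every other block, give each member $1/2$. Then $D_l$ receives $j+i/2\ge k$. Each kernel of EL receives at least $1/2$, unless all its arguments are in blocks of size two with factors of $D_l$ in $N$. In that case the pattern contributes zero, by (\ref{flat}). Thus $M\ge k+q/2$ for every contributing pattern, which proves (\ref{diagram}).

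\subsection{Polynomial losses}\label{poly}

Let $A$ be a kernel of order $l$. By inclusion and exclusion over equal indices, $n^{l/2}U_n(A)$ is $n^l/(n)_l$ times a polynomial in $n^{-1/2}$ and $\sqrt n\,\bar\zeta$, for some finite orthonormal vector $\zeta$ of elements of $\mathcal H$. The part free of $n^{-1/2}$ involves only the averages of the factors of $A$.

Hence $n^{(k-1)/2}Y$ is a polynomial in $\sqrt n\,\bar e$ up to $o_p(1)$, whereas $X=\sqrt n\,\bar\psi+o_p(1)$. As $E[\psi e']=0$, the two are asymptotically independent. All their moments are bounded, and $n^{k-1}E[YY']\to\Delta$.

For polynomial $\ell$, expand $\ell(X+Y)$ in powers of $Y$. The linear term has mean $O(n^{1/2-k})$ by (\ref{diagram}). The quadratic term gives the leading term of (\ref{loss}), up to $o(n^{1-k})$. The remaining terms are $O(n^{3(1-k)/2})$. So (\ref{loss}) holds for polynomials, with remainder $o(n^{1-k})$.

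\subsection{Smooth losses}

We use the following consequence of G\"otze and Hipp (1978), which needs no Cram\'er condition. If $\zeta$ is a finite orthonormal vector in $\mathcal H$, and $f$ is $C^\infty$ with each derivative polynomially bounded, then for every $J$
\[
E[f(\sqrt n\,\bar\zeta)]=\sum_{j=0}^Jn^{-j/2}E[f(W)p_j(W)]+O(n^{-(J+1)/2}),
\]
where $W$ is standard normal and the Edgeworth polynomials $p_j$ do not depend on $f$.

Expand $\ell(X+Y)$ and $\ell(X)$ about $\sqrt n\,\bar\psi$ and apply this result to each term. Conditioning on the Gaussian limit of $\sqrt n\,\bar\psi$ and integrating by parts gives
\[
E[\ell(X+Y)]-E[\ell(X)]=\sum_{j=0}^{2k-2}n^{-j/2}E[\ell(Z)\pi_j(Z)]+O(n^{1/2-k}),
\]
with polynomials $\pi_j$ that do not depend on $\ell$. Integration by parts also gives $\frac12\tr\{\Delta E[\nabla^2\ell(Z)]\}=E[\ell(Z)\pi(Z)]$ for a fixed polynomial $\pi$. A polynomial orthogonal to all polynomials is zero. Section~\ref{poly} therefore implies that $\pi_j=0$ for $j<2k-2$ and $\pi_{2k-2}=\pi$. This proves (\ref{loss}).

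\section{Calculations for two moment conditions}\label{examples}

Let $x=(y,z)$, $\dot g=(y-\theta,z)'$, $\Theta=[-1,1]$ and $\theta^*=0$. This section concerns ETEL.

\subsection{A law with $\Delta>0$}

Let $z$ be standard normal and $y=z^3$. Then $e=z$, $\psi=z^3-3z$ and $\Pi(z^2)=z^2-1$. By (\ref{gamma}) and (\ref{delta}),
\[
\Gamma_{111}=\tfrac12E[(z^3-3z)(z^3-z)]=3,\qquad\Delta=54 .
\]

\subsection{Proof that $\Delta_0$ takes both signs}

Let the law of $(y,z)$ have all moments and be invariant under a sign change of either coordinate. Suppose that
\[
E[y^2]=E[z^2]=E[y^2z^2]=1,\qquad E[z^4]=3,\qquad E[y^2z^4]=3+\gamma .
\]
We will prove that $\Delta_0=-5\gamma$. Both signs of $\gamma$ occur. For instance, let $z$ be standard normal and $y=\pm\{1+\epsilon s(z)\}^{1/2}$ with an independent fair sign, where $|\epsilon|$ is small and $s$ is bounded, even, and orthogonal to $1$ and $z^2$ but not to $z^4$.

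Here $\sigma=1$ and $\dot G=(-1,0)'$. By (\ref{foc1}), $\rho$ is orthogonal in the sample to $1$, $y$ and $z$. The last equation of (\ref{foc2}) then gives $\kappa=(0,-t)'$ for some $t$, so $\varepsilon=(1+tz)^{-1}$. Likewise the EL weights are $\varepsilon_0/n$, with $\varepsilon_0=(1+t_0z)^{-1}$. Put
\[
b=\overline{yz\varepsilon\varepsilon_0}\big/\,\overline{z^2\varepsilon\varepsilon_0},\qquad \tilde y=y-bz,
\]
so that $\overline{(\varepsilon-\varepsilon_0)\tilde y}=0$. Both sets of weights give $z$ mean zero. Hence, w.o.p.,
\begin{equation}
\hat\theta^{ETEL}-\hat\theta^{EL}=\overline{(1+\rho)\varepsilon\tilde y}-\overline{\varepsilon_0\tilde y}
=\overline{\rho\varepsilon\tilde y}=-t\,\overline{\rho\varepsilon z\tilde y}.\label{exact}
\end{equation}
Expanding the constraints, we have, with errors $\tO(n^{-3/2})$,
\begin{equation}
t\simeq t_0\simeq\bar z-\bar z\,\overline{(z^2-1)},\quad
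b\simeq\frac{\overline{yz}-2\bar z\,\overline{yz^2}}{\overline{z^2}},\quad
\hat\theta^{EL}\simeq\bar y-\bar z\,\overline{yz}.\label{small}
\end{equation}

Let $\hat\Pi$ denote the residual from sample regression on $1,y,z$, so that $\rho=\hat\Pi\rho$. The function $\log(1+\rho)$ is $\log(1+tz)$ plus a combination of $1,y,z$. By Section~\ref{diff}, $\rho-\log(1+\rho)=t^4(z^2-1)^2/8+\tO(n^{-5/2})$. Therefore
\[
\rho=-\tfrac12t^2\hat\Pi(z^2)+\tfrac13t^3\hat\Pi(z^3)+t^4\pi(z)+\tO(n^{-5/2})
\]
for a fixed polynomial $\pi$. Substitute this in (\ref{exact}). The coefficient of $t^5$ has population value zero, by symmetry in $y$. So the difference is $t^3X_3+t^4X_4+\tO(n^{-3})$, where
\[
X_3=\tfrac12\overline{z\tilde y\,\hat\Pi(z^2)},\qquad
X_4=-\tfrac12\overline{z^2\tilde y\,\hat\Pi(z^2)}-\tfrac13\overline{z\tilde y\,\hat\Pi(z^3)} .
\]
For fixed polynomials $f_1,f_2$ we have $\overline{f_1\hat\Pi f_2}=\overline{\Pi f_1\,\Pi f_2}+\tO(n^{-1})$. It follows that $X_3=\bar h/2+R+\tO(n^{-3/2})$ and $X_4=\bar f+\tO(n^{-1})$, where $R$ is a quadratic form in centered sample moments and
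\[
h=y(z^3-3z),\qquad f=-\tfrac12y(z^2-1)^2-\tfrac13yz(z^3-3z).
\]
Thus
\begin{equation}
\hat\theta^{ETEL}-\hat\theta^{EL}=\tfrac12\bar z^3\bar h+\bar z^3R+\bar z^4\bar f-\tfrac32\bar z^3\bar h\,\overline{(z^2-1)}+\tO(n^{-3}).\label{five}
\end{equation}

Only one coefficient of $R$ is needed. Pairing indices shows that $n^3E[\bar y\bar z^3R]$ tends to three times the coefficient of $s_1s_2$ in $R$, when sample moments are replaced by moments under $(1+s_1y+s_2z)F$. Under that measure, to first order, $\hat\Pi(z^2)=z^2-1-2s_2z$. To second order,
\[
\overline{yz\,\hat\Pi(z^2)}=-2s_1s_2,\qquad b=-2s_1s_2,\qquad X_3=\tfrac12(-2+4)s_1s_2 .
\]
The limit is therefore $3$.

Now $E[yzh]=\gamma$ and $E[yf]=-1-5\gamma/6$. The covariances of $\bar y$ with the four terms of (\ref{five}), multiplied by $n^3$, tend to
\[
3\gamma/2,\qquad 3,\qquad -3-5\gamma/2,\qquad 0 .
\]
The term $-\bar z\,\overline{yz}$ of (\ref{small}) adds $-3\gamma/2$, through the first term of (\ref{five}). All other contributions, including the variance of (\ref{five}), are $o(n^{-3})$. The total is $-5\gamma/2$, and so $\Delta_0=-5\gamma$.

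\subsection{An exceptional law}

Let $(y,z)$ be standard bivariate normal. By (\ref{five}), $D_1=D_2=D_3=0$ at this law and $V_n(D_4)=12\bar z^3\bar h$. As $E[h^2]=6$, we have $E[D_4^2]=216$. Under $(1+sh+tz)F$, the EL root is, as a power series,
\[
sE[hy(1+tz)^{-1}]=-6st^3+\cdots .
\]
Hence $S_4[h,z,z,z]=-36$ and $E[S_4D_4]=-432$. For $r\ge3$, (\ref{var}) gives
\[
\Var[J_r\hat\theta^{ETEL}]-\Var[J_r\hat\theta^{EL}]=-27n^{-4}+O(n^{-5}).
\]
So (E$_k$) cannot be replaced by agreement at the single law $F$, and exceptional laws must be allowed in Section~\ref{optimal}.

\section{Conclusion}\label{concl}

\noindent\textbf{Theorem.} \emph{Under (A1) and (A2), the following hold for the actual moments of the estimators.}

\medskip\noindent
(i) \emph{ETEL and EL.} For every $r\ge0$,
\[
\Var[J_r\hat\theta^{ETEL}]-\Var[J_r\hat\theta^{EL}]=n^{-3}\Delta_r+O(n^{-4}).
\]
For $r\ge2$, $\Delta_r$ is the positive semidefinite matrix $6\sum_{i,j,l}\Gamma_{ijl}\Gamma_{ijl}'$, where
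\[
\Gamma_{ijl}=\tfrac16E\bigl[\psi\{e_i\Pi(e_je_l)+e_j\Pi(e_ie_l)+e_l\Pi(e_ie_j)\}\bigr].
\]
This matrix can be nonzero, and it vanishes if and only if $\hat\theta^{ETEL}-\hat\theta^{EL}=O_p(n^{-2})$. For the uncorrected estimators, $\Delta_0$ takes both signs (see Sections~\ref{diff}, \ref{raw} and~\ref{examples}).

\medskip\noindent
(ii) \emph{Excess variance and risk at any order.} If $\hat\theta$ is regular near $F$ and satisfies (E$_k$), and $r\ge k-1$, then
\[
\Var[J_r\hat\theta]-\Var[J_r\hat\theta^{EL}]=n^{-k}\Delta+O(n^{-k-1}),\qquad \Delta=E[D_kD_k']/k! .
\]
For $k\ge2$ the excess risk under any smooth loss with polynomially bounded derivatives is given by (\ref{loss}). Its leading term is nonnegative when the loss is convex (see Sections~\ref{orth}, \ref{corrected} and~\ref{risk}).

\medskip\noindent
(iii) \emph{Efficiency and uniqueness of EL at every order.} Let $\hat\theta$ be regular on an open set $\mathcal U$, and let $k\ge1$, $r\ge k-1$ and $\nu\in\mathbb R^p$. Put
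\[
\delta_n=\Var[\nu'J_r\hat\theta]-\Var[\nu'J_r\hat\theta^{EL}] .
\]
At every law in an open dense subset of $\mathcal U$, one of the following holds:
\begin{itemize}
\item[(a)] $\nu'(\hat\theta-\hat\theta^{EL})=O_p(n^{-(k+1)/2})$ and $\delta_n=O(n^{-k-1})$;
\item[(b)] $n^j\delta_n$ has a strictly positive limit for some $j\le k$.
\end{itemize}
If $\delta_n\le o(n^{-k})$ at every law in $\mathcal U$, then (a) holds at every law in $\mathcal U$. The dense subset cannot in general be replaced by $\mathcal U$ (see Sections~\ref{optimal} and~\ref{examples}).

\medskip\noindent
(iv) \emph{Other tilting functions.} The estimator $\hat\theta^\tau$ satisfies (ii) with $k=2d-1$, and $\Delta$ is given by (\ref{gamma}) and (\ref{delta}). Its variance equals that of EL through order $n^{-d}$ without correction, and through order $n^{-(2d-2)}$ after a jackknife of order $r\ge2d-2$ (see Sections~\ref{diff} and~\ref{raw}).

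\medskip
The corrected comparisons apply the same jackknife to both estimators. No claim is made here about other bias corrections.

\section*{References}
\small
\begin{description}
\item Amari, S. (1982). Differential geometry of curved exponential families: curvatures and information loss. \emph{Ann. Statist.} 10.
\item Eguchi, S. (1983). Second order efficiency of minimum contrast estimators in a curved exponential family. \emph{Ann. Statist.} 11.
\item G\"otze, F. and Hipp, C. (1978). Asymptotic expansions in the central limit theorem under moment conditions. \emph{Z. Wahrsch. Verw. Gebiete} 42.
\item Hahn, J., Hughes, D. W., Kuersteiner, G. and Newey, W. K. (2024). Efficient bias correction for cross-section and panel data. arXiv:2207.09943.
\item Kano, Y. (1997). Beyond third-order efficiency. \emph{Sankhy\=a A} 59.
\item Kano, Y. (1998). More higher-order efficiency: concentration probability. \emph{J. Multivariate Anal.} 67.
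\item Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72.
\item Ragusa, G. (2011). Minimum divergence, generalized empirical likelihoods, and higher order expansions. \emph{Econometric Reviews} 30.
\item Rao, C. R., Sinha, B. K. and Subramanyam, K. (1982). Third order efficiency of the maximum likelihood estimator in the multinomial distribution. \emph{Statist. Decisions} 1.
\item Schennach, S. M. (2005). Accompanying document to ``Point estimation with exponentially tilted empirical likelihood''. arXiv:math/0512181.
\item Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. \emph{Ann. Statist.} 35.
\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66.
\end{description}

\end{document}
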